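# Validation Tuning at the Parametric Rate for Smooth and Separable Convex Penalties in Well-Conditioned Regression

Claude

*Autonomous unpublished manuscript*

## 1 Cross-validation Proof without the Logarithm

### The problem

A sample of size $n$ is split into a training set $T$ and a validation set $V$, with $m=|V|$. We condition on the covariates and on the training responses, which may be arbitrary. On $V$,

$$y_i=g^*(x_i)+\epsilon_i ,$$

where the errors are independent and $\mathbb E e^{s\epsilon_i}\le e^{s^2\sigma^2/2}$ for all $s$. The function $g^*$ need not belong to the model. Write $(f,h)_V=m^{-1}\sum_{i\in V}f(x_i)h(x_i)$, with norm $\|\cdot\|_V$, and likewise for $T$. Norms without a subscript are Euclidean, and $C,c$ are positive absolute constants.

For $\theta\in\mathbb R^p$ put $L(\theta)=\frac12\|y-g_\theta\|_T^2$. Given any set $\Lambda\subseteq(0,\infty)$, consider

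$$\hat\theta(\lambda)=\arg\min_\theta\ L(\theta)+\lambda\big(P(\theta)+Q(\theta)\big),\qquad 
\hat\lambda\in\arg\min_{\lambda\in\Lambda}\|y-g_{\hat\theta(\lambda)}\|_V^2 .$$

Here $P$ may be nonsmooth, and the smooth part $Q$ includes the ridge term $\frac w2\|\theta\|^2$, $w\ge0$. Let $\tilde\lambda\in\Lambda$ be chosen without the validation errors, for instance as the oracle value. Put $\tilde\theta=\hat\theta(\tilde\lambda)$, $\tilde g=g_{\tilde\theta}$ and $\hat g=g_{\hat\theta(\hat\lambda)}$.

The source note, *Cross-validation Proof*, bounds $\|\hat g-\tilde g\|_V$ by a multiple of the oracle error or of

$$\left(\frac{1-\log w+c_0\log n}{m}\right)^{1/2},$$

where $c_0$ depends on the polynomial range of $\Lambda$. Feng and Simon (*Statistica Sinica*, 2020; arXiv:1903.12297, Theorem 1) allow $J$ parameters and obtain leading constant one. Their squared remainder, of order $J\log n/m$, still contains the logarithm.

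We replace $\log n$ by the logarithm of a condition number.

**Theorem 1.** *Assume (A1)–(A3) below: the training loss is convex, the penalty is smooth plus separable or of one of two related types, and $\kappa\ge2$ bounds the conditioning of the training and validation problems. For every $t\ge0$, with probability at least $1-e^{-t}$,*

$$\|\hat g-g^*\|_V\le\|\tilde g-g^*\|_V+C\sigma\left(\frac{\log\kappa+t}{m}\right)^{1/2}.$$

*In particular, $\|\hat g-\tilde g\|_V$ is at most $2\|\tilde g-g^*\|_V$ plus the same remainder.*

For bounded $\kappa$ this is the exact parametric rate, whatever the dimension, the signal size and the number of knots of the path. It covers the lasso with $w=0$ and $\Lambda=(0,\infty)$ on well-conditioned designs.

Two further theorems complete the picture for linear models.

- With $J$ such penalties on disjoint blocks and a training Gram matrix of condition number at most $\kappa$, the term $\log\kappa$ becomes $J\sqrt\kappa\log^2\kappa$. There is again no $\log n$ (Theorem 2).
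- In the worst case over training data, and for large $m$, order $\log\kappa$ is necessary for one penalty and order $J\sqrt\kappa$ is necessary for $J\ge2$. If all convex penalties are allowed, $\log m$ is necessary even for orthonormal designs (Theorem 3).

The closest logarithm-free results that we know concern ordered *linear* smoothers such as ridge regression: Kneip (*Ann. Statist.*, 1994) and Bellec and Yang (arXiv:1905.12517). The bounds for the cross-validated lasso by Chatterjee and Jafarov (arXiv:1502.06291) and by Chetverikov, Liao and Chernozhukov (arXiv:1605.02214) contain logarithmic factors. Pseudo-dimension bounds for tuning across tasks grow with the number of coefficients (Balcan et al., arXiv:2207.10199; Nguyen and Nguyen, arXiv:2608.17343).

Removing logarithms through local entropy is an idea of Le Cam and Birgé, and Steps 2–4 below use standard methods (van de Geer, *Empirical Processes in M-Estimation*, 2000). The new ingredient is the dimension-free local entropy bound in Step 1.

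### Other Assumptions

Let $\mathcal G=\{\hat\theta(\lambda):\lambda\in\Lambda\}$, $S_\lambda=L+\lambda Q$ and $\operatorname{prox}_f(z)=\arg\min_\theta\frac12\|\theta-z\|^2+f(\theta)$.

- **(A1)** $L$ and $Q$ are differentiable and convex, with strong convexity constants $\mu\ge0$ and $w\ge0$, not both zero. Put $\mu_\lambda=\mu+\lambda w$. For each $\lambda\in\Lambda$, the gradient $\nabla S_\lambda$ is $\kappa\mu_\lambda$-Lipschitz.

- **(A2)** $P$ is closed, proper and convex, and one of the following holds.
  - (a) $P(\theta)=\sum_ip_i(\theta_i)$ in some orthonormal basis. The $p_i$ may differ, vanish or take the value $+\infty$. There is no further condition on $Q$.
  - (b) $P(\theta)=\sum_Gp_G(\|\theta_G\|)$ over a partition into groups, with each $p_G$ convex and nondecreasing, and $Q=\frac w2\|\theta\|^2$.
  - (c) $P$ is a seminorm with $\partial P(\operatorname{prox}_{sP}z)\subseteq\partial P(\operatorname{prox}_{s'P}z)$ for all $z$ and $0<s<s'$, and $Q=\frac w2\|\theta\|^2$.

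- **(A3)** For some $M>0$ and all $\theta,\theta'\in\mathcal G$,
$$\|g_\theta-g_{\theta'}\|_V\le M\|\theta-\theta'\|,\qquad M\|\theta-\tilde\theta\|\le\kappa\big(\|g_\theta-\tilde g\|_V+\sigma/\sqrt m\big).$$

Smooth penalties are case (a) with $P=0$. For a linear model with $Q=\frac w2\|\theta\|^2$, (A1) and (A3) hold for every $\Lambda$ if both Gram matrices have condition number at most $\kappa$. Sections 2.3 and 3 treat singular Gram matrices.

We assume convexity of $L$ directly. The Hessian bound in the source also uses it, and convexity of $\theta\mapsto g_\theta$ does not imply it: take $g_\theta=\theta^2$ and $y=1$.

### Proof

#### Step 1: Bound the local entropy of the path

Let $H(u,\mathcal A)$ be the logarithm of the least number of Euclidean balls of radius $u$ that cover $\mathcal A$. We prove, with an absolute constant $d\ge1$, that

$$H\big(ur,\ \mathcal G\cap B(\theta_0,r)\big)\le d\log(\kappa/u)\qquad\text{for all }\theta_0\in\mathbb R^p,\ r>0,\ 0<u<1. \tag{1}$$

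We use a standard fact. If $F$ is $b$-strongly convex with minimizer $x^*$, and $v\in\partial F(x)$, then

$$\|x-x^*\|\le\|v\|/b,\qquad F(x)-F(x^*)\le\|v\|^2/(2b). \tag{2}$$

Take any finite $\Lambda_0\subseteq\Lambda$ whose fits lie in $B(\theta_0,r)$. We will split it into at most $C\kappa^8/u^4$ classes, on each of which the fits have diameter at most $ur$. This bounds the size of every set of fits in the ball with pairwise distances greater than $ur$, and so proves (1).

*Compare with an isotropic problem.* Define

$$\psi(\lambda)=\arg\min_\theta\ \langle\nabla S_\lambda(\theta_0),\theta\rangle+\frac{\mu_\lambda}2\|\theta-\theta_0\|^2+\lambda P(\theta). \tag{3}$$

Fix $\lambda\in\Lambda_0$ and write $\hat\theta=\hat\theta(\lambda)$. Since $-\nabla S_\lambda(\hat\theta)\in\lambda\partial P(\hat\theta)$, the criterion in (3) has at $\hat\theta$ the subgradient

$$\nabla S_\lambda(\theta_0)-\nabla S_\lambda(\hat\theta)+\mu_\lambda(\hat\theta-\theta_0).$$

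Its norm is at most $(\kappa+1)\mu_\lambda r$. By (2), $\|\psi(\lambda)-\theta_0\|\le(\kappa+2)r\le R:=2\kappa r$.

*Modify the penalty.* Put $\eta=ur/(8\kappa)$. Lemma 2 splits $\Lambda_0$ into at most $1+4R^2/\eta^2$ classes. For each class $I$ it gives a closed proper convex function $\bar P$, a map $\pi$ and a point $a$ such that

$$\begin{aligned}
&\|\pi(\theta)-\theta\|\le\eta,&&\partial P(\theta)\subseteq\partial\bar P(\pi(\theta))&&\text{for all }\theta,\\
&\|a-\theta_0\|\le2R,&&\partial P(\psi(\lambda))\subseteq\partial\bar P(a)&&\text{for all }\lambda\in I.
\end{aligned}\tag{4}$$

Let $\bar\theta(\lambda)$ minimize $\bar F_\lambda=S_\lambda+\lambda\bar P$. By the first line of (4),

$$\nabla S_\lambda(\pi(\hat\theta))-\nabla S_\lambda(\hat\theta)\in\partial\bar F_\lambda(\pi(\hat\theta)).$$

This vector has norm at most $\kappa\mu_\lambda\eta$. Hence

$$\|\bar\theta(\lambda)-\hat\theta(\lambda)\|\le(\kappa+1)\eta\le ur/4. \tag{5}$$

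*Find one point that is nearly optimal on the whole class.* The optimality condition for (3) and the second line of (4) give

$$\nabla S_\lambda(a)-\nabla S_\lambda(\theta_0)-\mu_\lambda(\psi(\lambda)-\theta_0)\in\partial\bar F_\lambda(a).$$

This vector has norm at most $3\kappa R\mu_\lambda$. By (2),

$$\bar F_\lambda(a)-\min\bar F_\lambda\le18\kappa^4r^2\mu_\lambda\qquad\text{for all }\lambda\in I.$$

Lemma 1 now splits $I$ into at most $C\kappa^4/u^2$ classes on which $\bar\theta$ has diameter at most $ur/2$. By (5), $\hat\theta$ has diameter at most $ur$ on each of them. There were at most $C\kappa^4/u^2$ classes $I$, so (1) follows.

The remaining steps use only (1) and (A3). We keep $d$ explicit for later use.

#### Step 2: Write down the basic inequality

Put $\hat e=\|\hat g-g^*\|_V$ and $\tilde e=\|\tilde g-g^*\|_V$. Expanding $\|y-\hat g\|_V^2\le\|y-\tilde g\|_V^2$ gives

$$\hat e^2\le\tilde e^2+2(\epsilon,\hat g-\tilde g)_V. \tag{6}$$

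Nothing else about $\hat\lambda$ is used. If the minimum over $\Lambda$ is not attained, any $\hat\lambda$ that validates at least as well as $\tilde\lambda$ will do.

#### Step 3: Control the empirical process

We use Dudley's inequality in tail form (Vershynin, *High-Dimensional Probability*, 2018, Theorem 8.1.6). If a process $Z$ has sub-Gaussian increments for a metric with diameter $D$ and covering numbers $N(\cdot)$, then with probability at least $1-2e^{-x}$,

$$\sup_{a,b}|Z_a-Z_b|\le C\Big(\int_0^D\sqrt{\log N(v)}\,dv+D\sqrt x\Big).$$

The process $(\epsilon,g_\theta)_V$ has sub-Gaussian increments for the metric $\sigma\|\cdot\|_V/\sqrt m$.

Fix $s\ge\sigma/\sqrt m$. For $k\ge0$ let $\mathcal G_k=\{\theta\in\mathcal G:\|g_\theta-\tilde g\|_V\le2^ks\}$. By (A3), $\mathcal G_k\subseteq B(\tilde\theta,2^{k+1}\kappa s/M)$. By (1), its entropy in $\|\cdot\|_V$ at radius $u2^ks$ is at most $Cd\log(\kappa/u)$.

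Apply Dudley's inequality with $x=t+k+2$ and take a union bound over $k$. With probability at least $1-e^{-t}$, for all $k$,

$$\sup_{\theta\in\mathcal G_k}(\epsilon,g_\theta-\tilde g)_V\le\frac{C\sigma2^ks}{\sqrt m}\Big(\sqrt{d\log\kappa}+\sqrt{t+k+2}\Big)\le4^ks\,\delta,$$

where

$$\delta=C\sigma\Big(\frac{d\log\kappa+t}m\Big)^{1/2}\ge\frac\sigma{\sqrt m}.$$

Using the smallest $k$ with $\theta\in\mathcal G_k$, we obtain

$$(\epsilon,g_\theta-\tilde g)_V\le\delta\Big(s+\frac{4\|g_\theta-\tilde g\|_V^2}{s}\Big)\qquad\text{for all }\theta\in\mathcal G. \tag{7}$$

#### Step 4: Conclude

Choose $s=32\delta+4\tilde e$, which does not depend on the validation errors, and put $\alpha=16\delta/s\le1/2$. Since $\|\hat g-\tilde g\|_V^2\le2\hat e^2+2\tilde e^2$, (6) and (7) give

$$(1-\alpha)(\hat e^2-\tilde e^2)\le2\alpha\tilde e^2+2\delta s.$$

As $\alpha\tilde e\le4\delta$, it follows that

$$\hat e^2\le\tilde e^2+32\delta\tilde e+128\delta^2\le(\tilde e+16\delta)^2.\qquad\blacksquare$$

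## 2 Lemmas

### 2.1 Paths with a Common Approximate Minimizer

**Lemma 1.** *Let $F_\lambda=f+\lambda h$ have minimizers $x_\lambda$ for $\lambda\in I\subseteq(0,\infty)$. Suppose that for some point $a$ and all $\lambda,\lambda'\in I$,*

$$F_{\lambda'}(x_\lambda)-F_{\lambda'}(x_{\lambda'})\ge\frac{\mu_{\lambda'}}2\|x_\lambda-x_{\lambda'}\|^2,\qquad F_\lambda(a)-F_\lambda(x_\lambda)\le\Delta\mu_\lambda .$$

*Then for every $v>0$, the set $I$ splits into at most $2+4\Delta/v^2$ classes on which $x_\lambda$ has diameter at most $v$.*

The first condition holds whenever $F_\lambda$ is $\mu_\lambda$-strongly convex. Related counts of approximate solutions along a path appear in Giesen, Müller, Laue and Swiercy (NIPS 2012) and Mairal and Yu (ICML 2012).

#### Proof

For fixed $x$, the function $D_s(x)=(F_s(a)-F_s(x))/(\mu+sw)$ is a ratio of affine functions of $s$, so it is monotone on $(0,\infty)$. Put $W(\lambda)=D_\lambda(x_\lambda)\in[0,\Delta]$. Classify $\lambda$ by the integer $\lfloor2W(\lambda)/v^2\rfloor$ and by whether $s\mapsto D_s(x_\lambda)$ is nondecreasing.

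Label two members of a class so that $\lambda'>\lambda$ in the nondecreasing case and $\lambda'<\lambda$ otherwise. Then $D_{\lambda'}(x_\lambda)\ge W(\lambda)$, and so

$$\tfrac12\|x_\lambda-x_{\lambda'}\|^2\le W(\lambda')-D_{\lambda'}(x_\lambda)\le W(\lambda')-W(\lambda)\le v^2/2.\qquad\blacksquare$$

**Remark.** Lemma 1 also recovers the source's rate for a convex loss, an $M$-Lipschitz model and *any* convex penalty. Let $\Lambda=[\lambda_{\min},\lambda_{\max}]$. The penalty is nonincreasing along the path, so the lemma applies with $a=\hat\theta(\lambda_{\max})$ and $\Delta=L(a)/\mu_{\lambda_{\min}}$. The path has diameter at most $\sqrt{8\Delta}$.

With $\kappa=2+M\sqrt{8\Delta m}/\sigma$, (A3) holds. So does (1) for $r\ge\sigma/(M\sqrt m)$, which covers the radii used in Step 3. Thus the conclusion of Theorem 1 holds with this $\kappa$. If $0<w\le1$ and $L(a),M,1/\sigma,1/\lambda_{\min}$ are at most polynomial in $n$, then $\log\kappa=O(\log n-\log w)$.

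### 2.2 Collapsing the Penalty

**Lemma 2.** *Assume (A2), and let $\psi$ be given by (3). Suppose $\|\psi(\lambda)-\theta_0\|\le R$ on a finite set $\Lambda_0$, and let $0<\eta\le R$. Then $\Lambda_0$ splits into at most $1+4R^2/\eta^2$ classes, each of which admits $\bar P,\pi,a$ satisfying (4).*

#### Proof

**Case (a).** Each coordinate $\psi_i(\lambda)$ is the unique minimizer of a function $f+\lambda h$ on the line, with $f$ and $h$ convex and $f$ differentiable. We claim that it is monotone in $\lambda$.

We have $\psi_i(\lambda)>x$ exactly when $f'(x)+\lambda h'(x+)<0$, with the usual infinite slopes outside the domain of $h$. So each set $\{\lambda:\psi_i(\lambda)>x\}$ is an initial or a final segment of $(0,\infty)$. These sets are nested as $x$ varies. Hence all the proper nonempty ones are of the same kind, which proves the claim.

Let $\lambda_1=\min\Lambda_0$. For $\lambda_1\le\lambda\le\lambda'$, monotonicity gives $\langle\psi(\lambda')-\psi(\lambda),\psi(\lambda)-\psi(\lambda_1)\rangle\ge0$. Therefore

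$$\|\psi(\lambda')-\psi(\lambda)\|^2\le\|\psi(\lambda')-\psi(\lambda_1)\|^2-\|\psi(\lambda)-\psi(\lambda_1)\|^2 .$$

Classify $\lambda$ by $\lfloor\|\psi(\lambda)-\psi(\lambda_1)\|^2/\eta^2\rfloor$. This gives at most $1+4R^2/\eta^2$ classes. Let $a_i\le b_i$ be the extreme values of $\psi_i$ on one class. They are attained at its smallest and largest members, so $\sum_i(b_i-a_i)^2\le\eta^2$.

Now collapse each interval $[a_i,b_i]$ to a point:

$$\pi_i(x)=\begin{cases}x,&x\le a_i,\\ a_i,&a_i\le x\le b_i,\\ x-(b_i-a_i),&x\ge b_i,\end{cases}
\qquad
\bar p_i(x)=\begin{cases}p_i(x),&x\le a_i,\\ p_i(x+b_i-a_i)-p_i(b_i)+p_i(a_i),&x\ge a_i.\end{cases}$$

The function $\bar p_i$ is closed and convex, and its one-sided slopes at $a_i$ are $p_i'(a_i-)$ and $p_i'(b_i+)$. Hence $\partial p_i(x)\subseteq\partial\bar p_i(\pi_i(x))$ for every $x$.

Take $\bar P=\sum_i\bar p_i$, $\pi=(\pi_i)$ and $a=(a_i)$. Then $\|\pi(\theta)-\theta\|\le\eta$ for all $\theta$, and $\pi(\psi(\lambda))=a$ throughout the class. This gives (4).

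**Case (b).** With $z=\mu\theta_0-\nabla L(\theta_0)$, the criterion in (3) equals, up to a constant,

$$\tfrac{\mu_\lambda}2\|\theta\|^2-\langle z,\theta\rangle+\lambda P(\theta). \tag{8}$$

So $\psi_G(\lambda)$ is a nonnegative multiple of $z_G$, and its length solves a one-dimensional problem as in case (a). Use the same classification. Collapse the range $[a_G,b_G]$ of the length, keeping the direction of $\theta_G$ unchanged.

The subdifferential of $p_G(\|\cdot\|)$ at $xe$, for $x>0$ and $\|e\|=1$, is $\partial p_G(x)\,e$. At zero it is the ball of radius $p_G'(0+)$. The required inclusions therefore follow from the scalar ones. In particular, if $a_G=0$, the new subdifferential at zero is the ball of radius $p_G'(b_G+)$, which contains every subgradient at points of length at most $b_G$.

**Case (c).** By (8) and homogeneity, $\psi(\lambda)=\operatorname{prox}_{\lambda P}(z)/\mu_\lambda$. The subdifferential of a seminorm is unchanged by positive rescaling of its argument. A single class suffices, with $\bar P=P$, $\pi$ the identity and $a=\psi(\max\Lambda_0)$. $\blacksquare$

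### 2.3 The Lasso with More Covariates than Observations

For the lasso, sparse eigenvalues can replace strong convexity.

**Lemma 3.** *Let $g_\theta(x)=x^\top\theta$, $P=\|\cdot\|_1$, $Q=0$ and $A=X_T^\top X_T/|T|$. Suppose each chosen minimizer $\hat\theta(\lambda)$, $\lambda\in\Lambda$, has at most $s$ nonzero entries. Suppose every principal submatrix of $A$ of size at most $2s$ has spectrum in $[\mu,\kappa\mu]$, where $\mu>0$. Then (1) holds with an absolute $d$. Under (A3), the conclusion of Theorem 1 follows.*

Since we condition on the training data, $\Lambda$ may be the set of all $\lambda$ that give $s$-sparse fits.

#### Proof

Let $F_\lambda=L+\lambda\|\cdot\|_1$, and let $\theta,\theta'$ be the fits at $\lambda,\lambda'$. Put $h=\theta-\theta'$, $z=-\nabla L(\theta)$ and $z'=-\nabla L(\theta')$. The optimality conditions give

$$F_{\lambda'}(\theta)-F_{\lambda'}(\theta')=\tfrac12h^\top Ah+\sum_i\big(\lambda'|\theta_i|-z_i'\theta_i\big).$$

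Every summand is nonnegative, so the left side is at least $\mu\|h\|^2/2$.

Now suppose $\lambda\ge\lambda'$. A summand vanishes if $\theta_i\theta_i'>0$. Otherwise $|\theta_i|\le|h_i|$, and the summand is at most

$$\lambda|\theta_i|-z_i'\theta_i=(z_i-z_i')\theta_i\le|(Ah)_i|\,|h_i|.$$

Since $h$ is $2s$-sparse, the left side is at most $\frac32\kappa\mu\|h\|^2$.

Given a finite $\Lambda_0$ with fits in $B(\theta_0,r)$, apply Lemma 1 with $a=\hat\theta(\max\Lambda_0)$, $\Delta=6\kappa r^2$ and $v=ur$. It gives at most $2+24\kappa/u^2$ classes, which proves (1). $\blacksquare$

### 2.4 K-fold Cross-Validation

Suppose all $n$ errors are independent and sub-Gaussian as above. Take $K$ equal folds, with norms $\|\cdot\|_k$. Let $\hat\theta_k(\lambda)$ be trained without fold $k$, let $\hat\lambda$ minimize the average validation loss, and put

$$e(\lambda)^2=\frac1K\sum_{k=1}^K\|g_{\hat\theta_k(\lambda)}-g^*\|_k^2 .$$

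**Lemma 4.** *Let $\Lambda$, $\tilde\lambda$, $\kappa$ and $e_0\ge0$ be nonrandom, and suppose (A1)–(A3) hold in every fold. With probability at least $1-e^{-t}-\Pr(e(\tilde\lambda)>e_0)$,*

$$e(\hat\lambda)\le e_0+C\sigma\left(\frac{K(\log\kappa+\log K+t)}n\right)^{1/2}.$$

#### Proof

Apply (7) in each fold, conditionally on the other folds. Replace $t$ by $t+\log K$ and use the common value $s=32\delta+4e_0$. Averaging over folds gives (7) for the averaged inner product, and (6) holds for that inner product by the definition of $\hat\lambda$. On the event $e(\tilde\lambda)\le e_0$, the calculation in Step 4 gives $e(\hat\lambda)\le e_0+16\delta$. $\blacksquare$

### 2.5 Multiple Regularization Parameters

Split $\theta$ into blocks $\theta_1,\dots,\theta_J$ and put $R_j=P_j+\frac w2\|\cdot\|^2$. For $\boldsymbol\lambda$ in any set $\Lambda\subseteq(0,\infty)^J$, let

$$\hat\theta(\boldsymbol\lambda)=\arg\min_\theta\ L(\theta)+R_{\boldsymbol\lambda}(\theta),\qquad R_{\boldsymbol\lambda}(\theta)=\sum_{j=1}^J\lambda_jR_j(\theta_j).$$

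**Theorem 2.** *Suppose the model is linear and the training Gram matrix $A$ has spectrum in $[\mu,\kappa\mu]$, with $\mu>0$ and $\kappa\ge2$. Suppose each $P_j$ is of one of the types in (A2), and (A3) holds. With probability at least $1-e^{-t}$,*

$$\|\hat g-g^*\|_V\le\|\tilde g-g^*\|_V+C\sigma\left(\frac{J\sqrt\kappa\log^2\kappa+t}m\right)^{1/2}.$$

#### Proof

It suffices to prove (1) with $d=CJ\sqrt\kappa\log\kappa$.

**Step 0: Cover a product of proximal paths.** Apply Step 1 of Section 1 with the loss $\frac12\|\theta_j-z_j\|^2$. It shows that the part of $\Gamma_j=\{\operatorname{prox}_{sR_j}(z_j):s>0\}$ in any ball of radius $r$ is covered by $C/u^4$ balls of radius $ur$.

For $x\in\prod_j\Gamma_j$ with $\|x-x^0\|\le r$, put $k_j=\max\{1,\lceil J\|x_j-x_j^0\|^2/r^2\rceil\}$. Then $\sum_jk_j\le2J$, so there are at most $4^J$ possible vectors $(k_j)$. For each of them, cover block $j$ at radius $ur\sqrt{k_j/(2J)}$. This covers $\prod_j\Gamma_j\cap B(x^0,r)$ by $(C/u^4)^J$ balls of radius $ur$.

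**Step 1: Transfer the cover to the path.** We use Peaceman–Rachford splitting (Lions and Mercier, *SIAM J. Numer. Anal.*, 1979). Put $\gamma=1/(\mu\sqrt\kappa)$ and $\alpha=1/(1+\sqrt\kappa)$.

The affine bijection $\zeta(\theta)=\theta+\gamma\nabla L(\theta)$ multiplies distances by a factor between $1$ and $1+\sqrt\kappa$. Define $\Phi$ by $\Phi(\zeta(\theta))=\theta-\gamma\nabla L(\theta)$. Its linear part is $(I-\gamma A)(I+\gamma A)^{-1}$, which has norm at most $1-2\alpha$.

The map $U_{\boldsymbol\lambda}=2\operatorname{prox}_{\gamma R_{\boldsymbol\lambda}}-I$ is nonexpansive. The optimality condition for $\hat\theta(\boldsymbol\lambda)$ says that $\zeta_{\boldsymbol\lambda}=\zeta(\hat\theta(\boldsymbol\lambda))$ is a fixed point of $U_{\boldsymbol\lambda}\circ\Phi$. Thus, for any point $\zeta_0$,

$$\|\zeta_{\boldsymbol\lambda}-\zeta_0\|\le r\quad\Longrightarrow\quad\|\zeta_{\boldsymbol\lambda}-U_{\boldsymbol\lambda}(\Phi(\zeta_0))\|\le(1-2\alpha)r .$$

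These points $U_{\boldsymbol\lambda}(\Phi(\zeta_0))$ lie in $B(\zeta_0,2r)$, and they belong to a translated and dilated product of proximal paths. Step 0 covers them by $(C\kappa^2)^J$ balls of radius $\alpha r$. Hence the $\zeta_{\boldsymbol\lambda}$ in $B(\zeta_0,r)$ are covered by $(C\kappa^2)^J$ balls of radius $(1-\alpha)r$.

Repeat this $\lceil\alpha^{-1}\log((1+\sqrt\kappa)/u)\rceil$ times and map back by $\zeta^{-1}$. The result is (1) with the stated $d$. Steps 2–4 of Section 1 finish the proof. $\blacksquare$

### 2.6 Lower Bounds

Like the upper bounds, these statements are conditional on the training responses.

**Theorem 3.** *Let the validation errors be $N(0,\sigma^2)$. In each case below there are a linear model, training data and a finite set of functions $g^*$ with the following properties. Each $g^*$ is fitted exactly at some value of the tuning parameter. Yet every selection rule satisfies $\|\hat g-g^*\|_V\ge c\sigma\sqrt{h/m}$ with probability at least $1/2$ for one of these $g^*$.*

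1. *For $\kappa,m\ge C$: the lasso, with identical training and validation designs satisfying (A1)–(A3), and $h=\log\min(\kappa,m)$.*
2. *For $m\ge C$: one norm penalty, not required to satisfy (A2), with orthonormal designs, and $h=\log m$.*
3. *For $J\ge2$, $\kappa\ge C$ and $m\ge CJ$: weighted lasso penalties satisfying the assumptions of Theorem 2, and $h=J\min\{\sqrt\kappa,\log(m/J)\}$.*

#### Proof

In each case we find $N_0\ge\max(8,e^{ch})$ fits whose pairwise validation distances lie in an interval $[\rho_0,C\rho_0]$. These serve as the candidates for $g^*$.

The penalties are norms, so rescaling the training responses and the tuning parameters rescales all fits. Choose the scale so that $mC^2\rho_0^2/(2\sigma^2)=(\log N_0)/8$. This bounds the Kullback–Leibler divergence between any two validation laws. By Fano's inequality, any estimator has error at least $\rho_0/2$ with average probability at least $1-\frac18-\frac{\log2}{\log N_0}\ge\frac12$.

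Every quadratic function with positive definite Hessian is, up to a constant, a least squares loss. So it is enough to specify $A=\nabla^2L$ and the linear term.

**Case 1.** Let $N=\min\{m,\lfloor(\kappa/33)^{1/5}\rfloor\}$. For $1\le j\le N$ put

$$a_j=1+\frac jN,\qquad b_j=4a_j-\frac{a_j^2}{2N^2},\qquad t_j=\frac4{a_j}-\frac1{N^2}\in[1,4].$$

Let $\eta=1/(8N^4)$, $A=aa^\top+\eta I$ and $-\nabla L(\theta)=b-A\theta$. The condition number of $A$ is at most $1+32N^5\le\kappa$.

Let $\theta^k$ have $k$th entry $t_k$ and all other entries zero. Then

$$-\nabla L(\theta^k)_j=\frac{a_k^2-(a_j-a_k)^2}{2N^2}-\eta t_k\mathbf 1\{j=k\}.$$

All these entries are nonnegative. The $k$th is positive, and it is maximal because $\eta t_k\le1/(2N^4)$. So $\theta^k$ is the lasso fit when $\lambda$ equals that entry. For $k\ne l$,

$$(\theta^k-\theta^l)^\top A(\theta^k-\theta^l)=\frac{(a_k-a_l)^2}{N^4}+\eta(t_k^2+t_l^2)\in[2\eta,40\eta].$$

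These are the required $N$ fits.

**Case 2.** Take $N=m$ in the construction above and change variables to $\beta=A^{1/2}\theta$. Both designs become orthonormal, and the penalty becomes the norm $\|A^{-1/2}\beta\|_1$.

**Case 3.** Start with $J=2$. The vectors below come from the familiar dyadic factorization of a triangular matrix, used in the Rademacher–Menshov theorem.

Take a complete binary tree of even depth $\ell$, with leaves $k=1,\dots,N=2^\ell$ from left to right. For an internal node $v$, let $\mathcal L_v$ and $\mathcal R_v$ be the sets of leaves below its left and right children. Put $\tau_v=\max\mathcal L_v$, $q=1+1/\ell$ and $\omega_v=q^{\operatorname{height}(v)/2}\in[1,2]$. Each block has one coordinate per internal node. Define

$$\theta^k_{1,v}=\omega_v\mathbf 1\{k\in\mathcal R_v\},\qquad\theta^k_{2,v}=\omega_v\mathbf 1\{k\in\mathcal L_v\}.$$

*The Gram matrix.* Let $S$ swap the two blocks. For $x=\sum_kc_k\theta^k$ with $\sum_kc_k=0$, put $x^\pm=(x\pm Sx)/2$. Let $c(v)$ be the sum of the $c_k$ below $v$, and let $Z_i$ be the sum of $c(v)^2$ over the nodes of height $i$. Then $Z_\ell=0$, and the parallelogram identity gives

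$$2\|x^+\|^2=\sum_{i=1}^\ell q^iZ_i,\qquad2\|x^-\|^2=\sum_{i=1}^\ell q^i(2Z_{i-1}-Z_i)\ge(2q-1)\sum_{i=1}^\ell q^iZ_i .$$

So $x^-\mapsto x^+$ is a well-defined linear map of norm at most $\rho=(1+2/\ell)^{-1/2}$. Extend it by zero on the orthogonal complement of its domain, and call the result $B_0$.

The two eigenspaces of $S$ are orthogonal. Hence $B=B_0+B_0^\top$ is symmetric, has norm at most $\rho$, and satisfies $Bx^-=x^+$. The matrix $A=(I-B)(I+B)^{-1}$ is symmetric, has spectrum in $[1/(6\ell),6\ell]$, and satisfies

$$Ax=x^--x^+=-Sx .$$

In particular, $A\theta^k+S\theta^k$ does not depend on $k$.

*The penalties.* For a large number $E$, take lasso weights $b_{1,v}=2E^{\tau_v}$ and $b_{2,v}=2E^{N-\tau_v}$. Choose the linear term of $L$ so that $-\nabla L(\theta^k)=b+S\theta^k$ for all $k$. Put

$$\boldsymbol\lambda(k)=\big(1+E^{-k},\ 1+E^{k-1-N}\big).$$

At coordinate $(1,v)$, the negative gradient is $b_{1,v}+\omega_v\mathbf 1\{k\in\mathcal L_v\}$ and the lasso threshold is $b_{1,v}+2E^{\tau_v-k}$. The optimality condition therefore holds exactly when $k\notin\mathcal R_v$, and with error at most $2/E$ when $k\in\mathcal R_v$. The same holds at $(2,v)$ with left and right exchanged. By (2), $\hat\theta(\boldsymbol\lambda(k))\to\theta^k$ as $E\to\infty$.

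*Separation.* Choose one leaf below each node of height $\ell/2$. These $N_1=2^{\ell/2}$ vectors have pairwise distances in $[\sqrt\ell,4\sqrt\ell]$. For large $E$, the corresponding fits have distances in $[\sqrt\ell/2,5\sqrt\ell]$.

For general $J$, take the direct sum of $J'=\lfloor J/2\rfloor$ copies, adding an idle one-dimensional block if $J$ is odd. Greedy selection gives at least $(\sqrt{N_1}/2)^{J'}$ product fits, any two of which differ in at least half of the copies.

Finally, take the largest even $\ell$ with $36\ell^2\le\kappa$ and $2J2^\ell\le m$. The total dimension is then at most $m$, so the validation design can be orthonormal. This gives the required family. $\blacksquare$

## 3 Examples

### Smooth Convex Penalties

Consider a linear model whose two Gram matrices have condition number at most $\kappa_0$. Let $Q$ be $\frac w2\|\theta\|^2$, with $w>0$, plus a convex penalty with Hessian at most $\beta I$. Then (A1)–(A3) hold on all of $(0,\infty)$ with $P=0$ and $\kappa=\max\{2,\kappa_0,1+\beta/w\}$.

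For bounded $\kappa_0,\beta$ and $w\le1$, the remainder is of order $\sigma\sqrt{(1-\log w)/m}$. This is the source's rate with the $\log n$ term deleted.

### Ridge Regression and Smoothing Splines

A penalty $\frac12\theta^\top K\theta$ with $K\succeq0$ is separable in an eigenbasis of $K$. It satisfies (A2)(a) with no bound on the eigenvalues of $K$. For splines with $L=\frac12\|y-\theta\|_T^2$ and validation covariates that repeat the training covariates, we may take $w=0$ and $\kappa=2$.

### Lasso with a Gaussian Design

Let the covariates be independent $N(0,I_p)$ vectors, with $p\le|T|/2$, $|T|\ge n/2$ and $m\ge n/10$. Thus $p$ may exceed $m$. Take $w=0$ and $\Lambda=(0,\infty)$. Suppose that $\tilde\lambda$ is independent of the validation sample and that $\|y\|_T\le\sigma e^n$.

Standard singular value bounds give (A1) and the first half of (A3) with absolute constants, outside an event of probability $Ce^{-cn}$. The path then has diameter at most $C\|y\|_T$.

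Let $U$ be the set of unit vectors pointing from $\tilde\theta$ to fits at distance at least $\sigma/\sqrt m$. These fits occupy $O(n)$ dyadic shells. By (1) and Dudley's inequality, $U$ has Gaussian width $\omega=O(\sqrt{\log n})$. Gordon's escape theorem (1988) states that

$$\inf_{v\in U}\|X_Vv\|\ge\sqrt{m-1}-\omega-x$$

with probability at least $1-e^{-x^2/2}$. Taking $x=\sqrt m/4$ gives the second half of (A3) for large $n$. Therefore, with no sparsity assumption,

$$\|\hat g-g^*\|_V\le\|\tilde g-g^*\|_V+O_P(\sigma/\sqrt n).$$

### Group Lasso, Nuclear Norm and Fused Lasso

The group lasso is case (b) of (A2).

The nuclear norm is case (c). Its proximal map soft-thresholds the singular values. Its subgradients at the result are the matrices $G$ with $\|G\|_{\mathrm{op}}\le1$ and $u_i^\top Gv_i=1$ for every retained singular pair. A larger threshold retains fewer pairs, so the subdifferential grows.

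The penalty $\sum_i|\theta_{i+1}-\theta_i|$ is also case (c). Along its proximal path, neighbours that are fused at one penalty level stay fused at all larger levels (Friedman, Hastie, Höfling and Tibshirani, *Ann. Appl. Statist.*, 2007). By continuity no difference changes sign, so again the subdifferential grows.

For all three penalties, Theorems 1 and 2 give the remainder $O_P(\sigma\sqrt{J/m})$ in linear models whose Gram matrices have bounded condition numbers.
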